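# THE METRICALLY TRIMMED MEAN: A CRITERION FOR ASYMPTOTIC LINEARITY AND EDGEWORTH EXPANSIONS WITH SHARP REMAINDER

Claude

*Autonomous unpublished manuscript*

> The metrically trimmed mean discards a fixed proportion of the sample, namely the observations farthest from the median. Suppose that the population median and trimming radius are unique and that the two trimming points carry no mass. A necessary and sufficient condition is given for the estimator to be asymptotically linear. Suppose also that, at the median and at the trimming points, the distribution function has a positive derivative and a polynomial expansion with error $O(|t|^{1+s})$, where $s>0$. Then the estimator has an Edgeworth expansion with remainder $O(n^{-s/2})$. No density, moments or Cramér condition are required, and this order is attained for every $s$. Kim's multivariate estimator is shown to be asymptotically normal, given second moments, a density condition and an asymptotically linear center.

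*AMS subject classifications.* Primary 62E20; secondary 62G30, 62G35.

*Key words and phrases.* Berry–Esseen bound, Edgeworth expansion, influence curve, metrically trimmed mean.

**1. Introduction.** Consider independent observations $X_1,\dots,X_n$ with distribution function $F$. The metrically trimmed mean $\tilde X_\alpha$ averages the $n-[\alpha n]$ observations nearest to the sample median. Kim (1992), Proposition 3.1, found its influence curve and proved its asymptotic normality when $F$ has an absolutely continuous density, positive on its support. We will determine when the linear approximation behind that result is valid, and how accurately the distribution of $\tilde X_\alpha$ can be approximated.

Trimming around the median goes back to Bickel (1965). General first-order theorems for randomly trimmed means are due to Shorack (1974) and Chen and Giné (2004). More is known for Tukey's trimmed mean. Stigler (1973) characterized its asymptotic normality and Bjerve (1977) proved a Berry–Esseen bound. Edgeworth expansions were given by Hall and Padmanabhan (1992) and Gribkova and Helmers (2006). Egorov and Nevzorov (1975) obtained rates for symmetric observations ordered by their distance from a known center. To our knowledge, neither a necessary condition nor a rate of normal approximation has been given for $\tilde X_\alpha$.

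Section 2 fixes the notation. In Section 3 we assume that the median and the trimming radius are unique and that the trimming points are not atoms. We show that $\tilde X_\alpha$ is then asymptotically linear if and only if the function $F(2F^{-1}(v)-F^{-1}(u))$ is differentiable at one of two specified points.

In Section 4 Edgeworth expansions of arbitrary order are derived from smoothness and positive slope of $F$ at three points. They yield the Berry–Esseen rate $n^{-1/2}$, and the rate $n^{-1}$ for continuous symmetric $F$. The sample median contributes to the linear term of $\tilde X_\alpha$, and its own normalized linearization error is of order $n^{-1/4}$ [Kiefer (1967)]. We therefore start from an exact formula. Conditioning on order statistics is Bjerve's device; here the ranks of the trimming points are random and must be summed over. In Section 5 the order of the remainder is shown to be sharp.

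Section 6 gives a limit theorem for the affine equivariant multivariate estimator whose properties Kim (1992) left open.

**2. Definitions and notation.** Fix $0<\alpha<1$ and put

$$\beta=1-\alpha,\quad k=[\alpha n],\quad h=n-k,\quad \rho=\alpha n-k,$$

$$m=\lceil n/2\rceil,\quad \theta=(n+1)/2-m,\quad \varepsilon=n^{-1/2}.$$

Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics, with $X_{(0)}=-\infty$ and $X_{(n+1)}=\infty$. The sample median is $\tilde X=(1-\theta)X_{(m)}+\theta X_{(m+1)}$. Exactly one $J\in\{0,\dots,k\}$ satisfies

$$X_{(J)}+X_{(J+h)}\le 2\tilde X<X_{(J+1)}+X_{(J+h+1)}.\tag{2.1}$$

With $R=\max\{\tilde X-X_{(J+1)},X_{(J+h)}-\tilde X\}$, this gives

$$X_{(J)}\le\tilde X-R\le X_{(J+1)},\qquad X_{(J+h)}\le\tilde X+R\le X_{(J+h+1)}.\tag{2.2}$$

Thus $R$ is the $h$th smallest distance from the median, and we set

$$\tilde X_\alpha=h^{-1}\sum_{j=J+1}^{J+h}X_{(j)}.$$

For continuous $F$ and $h\ge2$ this is almost surely Kim's estimator. In general, (2.1) resolves ties in distance in favor of the larger observation.

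The following condition is in force through Section 5.

**(A)** $F$ has a unique median $\xi$, the equation $P(|X_1-\xi|\le\lambda)=\beta$ has a unique root $\lambda$, and $F$ has no atom at $\xi\pm\lambda$.

Write

$$(x_1,x_2,x_3)=(\xi-\lambda,\xi,\xi+\lambda),\qquad p=(p_1,p_2,p_3)=(F(x_1),\tfrac12,F(x_3)).$$

Then $0\le p_1<p_2<p_3\le1$ and $p_3-p_1=\beta$. Let $I(x)=1\{|x-\xi|\le\lambda\}$. The quantity being estimated is $T=\beta^{-1}E[X_1I(X_1)]$.

For every real $u$ let $Q(u)=\inf\{x:F(x)\ge u\}\in[-\infty,\infty]$, so that $Q(u)\le x$ if and only if $u\le F(x)$. We take $X_j=Q(U_j)$ with independent uniform variables $U_j$, and put $U_{(0)}=0$ and $U_{(n+1)}=1+1/n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

**3. Criterion for asymptotic linearity.** We call $\tilde X_\alpha$ asymptotically linear, with influence curve $\psi$, if

$$\sqrt n(\tilde X_\alpha-T)=\varepsilon\sum_{j=1}^n\psi(X_j)+o_P(1),$$

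where $E\psi(X_1)=0$ and $\sigma^2=E\psi(X_1)^2<\infty$. This implies convergence to $N(0,\sigma^2)$. Define

$$\Gamma(v,u)=F(2Q(v)-Q(u)),\qquad 0<u,v<1.$$

PROPOSITION 3.1. *Assume* (A). *Then $\tilde X_\alpha$ is asymptotically linear if and only if at least one of $(p_2,p_3)$ and $(p_2,p_1)$ is a point of $(0,1)^2$ at which $\Gamma$ is differentiable. In that case write the gradient as $(a_2,-a_3)/a_1$ at the first point, or as $(a_2,-a_1)/a_3$ at the second, with $a_i\ge0$ and $a_1+a_3=1$. Then*

$$\beta\psi(x)=(x-\xi)I(x)-\beta(T-\xi)+\lambda a_2\operatorname{sign}(x-\xi)+\lambda(a_1-a_3)\{\beta-I(x)\}.\tag{3.1}$$

PROOF. (i) Reduction to $J$. By (A), $\tilde X\to\xi$ in probability. Also $R\to\lambda$ in probability, because $R$ is within $|\tilde X-\xi|$ of the $h$th smallest $|X_j-\xi|$. Hence $J/n\to p_1$ in probability, by (2.2) and the Glivenko–Cantelli theorem. Put

$$L_n=\sqrt n(J/n-p_1),\qquad Z_{ni}=\varepsilon\sum_j(p_i-1\{U_j\le p_i\}),$$

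$$Y_n=(L_n+Z_{n1},\,Z_{n2},\,L_n+Z_{n3}).$$

If $F_n$ is the empirical distribution function, then

$$J-nF_n(x_1)=\sqrt nY_{n1},\qquad J+h-nF_n(x_3)=\sqrt nY_{n3}+\rho.$$

By (2.2), the order statistics counted by the first difference lie between $x_1$ and $\tilde X-R$. Those counted by the second lie between $x_3$ and $\tilde X+R$. Therefore

$$\beta\sqrt n(\tilde X_\alpha-T)=\varepsilon\sum_j\{(X_j-\xi)I(X_j)-\beta(T-\xi)\}+\lambda(Y_{n1}+Y_{n3})+o_P(1+|L_n|).\tag{3.2}$$

Near $p$, consider the set

$$B=\{(u,v,w):Q(u)+Q(w)\le2Q(v)\}.$$

Membership in $B$ is preserved when $u$ or $w$ decreases or $v$ increases. It is equivalent to $u\le\Gamma(v,w)$ if $0<w<1$, and to $w\le\Gamma(v,u)$ if $0<u<1$. From (2.1),

$$(U_{(J)},U_{(m+1)},U_{(J+h)})\in B,\qquad (U_{(J+1)},U_{(m)},U_{(J+h+1)})\notin B.\tag{3.3}$$

By the asymptotic equicontinuity of the uniform empirical process, both points in (3.3) equal $p+\varepsilon Y_n+o_P(\varepsilon)$.

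(ii) Sufficiency. Let $\Gamma$ be differentiable at $(p_2,p_3)$; the other case is the same with the indices 1 and 3 exchanged. For $w>p_3$ we have $Q(p_3)\le x_3<Q(w)$, so $\Gamma(p_2,p_3)\ge p_1\ge\Gamma(p_2,w)$. Continuity gives $\Gamma(p_2,p_3)=p_1$. The two relations (3.3) now yield

$$a_1Y_{n1}+a_3Y_{n3}-a_2Y_{n2}=o_P(1+|L_n|).$$

The left side is $L_n+O_P(1)$. Hence $L_n=O_P(1)$ and

$$Y_{n1}+Y_{n3}=2a_2Z_{n2}+(a_1-a_3)(Z_{n3}-Z_{n1})+o_P(1).$$

If $\xi$ is not an atom, then $2Z_{n2}=\varepsilon\sum\operatorname{sign}(X_j-\xi)$ almost surely. If it is an atom, then $Q$ is constant on a one-sided neighborhood of $1/2$, so $a_2=0$. In both cases (3.2) gives (3.1).

(iii) Necessity. Suppose that $\tilde X_\alpha$ is asymptotically linear. By (3.2), $L_n$ is bounded in probability, and so it equals a normalized sum of centered, square integrable iid variables plus $o_P(1)$. Thus $Y_n$ converges in distribution to a centered normal vector $Y$. The support of $Y$ is a linear subspace $V$ of $\mathbb R^3$.

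Let $\mathbf e=(1,-1,1)$, $y\in V$ and $\eta>0$. For all large $n$, there is positive probability that both points in (3.3) are within $\varepsilon\eta$ of $p+\varepsilon y$ in every coordinate. The monotonicity of $B$ turns this into a deterministic statement:

$$p+\varepsilon(y-\eta\mathbf e)\in B,\qquad p+\varepsilon(y+\eta\mathbf e)\notin B\qquad\text{for all large }n.\tag{3.4}$$

The pair $(Y_2,Y_3-Y_1)$ has the covariance matrix of $1\{U_1\le p_2\}$ and $1\{p_1<U_1\le p_3\}$, which is nonsingular. So $\dim V\ge2$. On the other hand, no $y\in V$ has $y_1>0$, $y_2<0$ and $y_3>0$. For such a $y$ and small $\eta$, the first half of (3.4) would imply $p+\varepsilon\eta\mathbf e\in B$, contradicting the second half at the origin.

It follows that $V$ is a plane

$$a_1y_1+a_3y_3=a_2y_2\tag{3.5}$$

with all $a_i\ge0$. Since $Y_2$ is nondegenerate, we may normalize so that $a_1+a_3=1$.

Suppose that $a_1>0$. Then $p_3<1$, for otherwise $Z_{n3}=0$ and $L_n\le0$, which forces $Y_3=0$ and hence $a_1=0$. We can therefore read (3.4) as a pair of inequalities for $\Gamma$. Since $y\in V$ and $\eta$ are arbitrary, they give

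$$\varepsilon^{-1}\{\Gamma(p_2+\varepsilon y_2,p_3+\varepsilon y_3)-p_1\}\to(a_2y_2-a_3y_3)/a_1$$

for every $(y_2,y_3)$. The left side is monotone in each variable, so the convergence is uniform on compact sets. Every small nonzero displacement has the form $\varepsilon(y_2,y_3)$ with $1\le|(y_2,y_3)|\le2$ for some large $n$. Thus $\Gamma$ is differentiable at $(p_2,p_3)$.

If $a_3>0$, the same argument gives $p_1>0$ and differentiability at $(p_2,p_1)$. □

The criterion can be expressed through the increments $H_i(t)=F(x_i+t)-p_i$.

COROLLARY 3.2. *Assume* (A). *Suppose that, for a positive function $\ell$ slowly varying at $0$ and finite constants $f_i$,*

$$H_i(t)/\{t\ell(|t|)\}\to f_i\quad\text{as }t\to0,\qquad i=1,2,3,\tag{3.6}$$

*where $f_2>0$ and $f_1+f_3>0$. Then $\tilde X_\alpha$ is asymptotically linear, with*

$$a_1=\frac{f_3}{f_1+f_3},\qquad a_2=\frac{2f_1f_3}{f_2(f_1+f_3)},\qquad a_3=\frac{f_1}{f_1+f_3}.\tag{3.7}$$

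*Conversely, if $\tilde X_\alpha$ is asymptotically linear with $a_1a_2a_3>0$, then* (3.6) *holds for some such $\ell$, with all $f_i>0$.*

PROOF. Let $g(t)=t\ell(|t|)$. By the uniform convergence theorem for regularly varying functions, $g(bt)/g(t)\to b$ uniformly for bounded $b$. Hence

$$g(2t-t')=2g(t)-g(t')+o(|g(t)|+|g(t')|).$$

Say $f_3>0$, and put $t_i=Q(p_i+y_i)-x_i$ for $i=2,3$. Since $H_i(t_i-)\le y_i\le H_i(t_i)$, we have $y_i\sim f_ig(t_i)$ as $y_i\to0$. Consequently

$$\Gamma(p_2+y_2,p_3+y_3)-p_1=H_1(2t_2-t_3)=f_1(2y_2/f_2-y_3/f_3)+o(|y_2|+|y_3|),$$

which proves the first assertion.

For the converse, $a_2>0$ excludes an atom at $\xi$. Let

$$(u,v,w)=(F(x_1+2t),\,F(x_2+t+t'),\,F(x_3+2t')).$$

For every small $\delta>0$ we have $(u,v+\delta,w)\in B$ and $(u+\delta,v,w+\delta)\notin B$. By the differentiability of $\Gamma$, the quantity

$$a_1H_1(2t)+a_3H_3(2t')-a_2H_2(t+t')$$

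is therefore of smaller order than the sum of the absolute values of its terms. Taking $t'=0$ and then $t=0$ shows that $a_1H_1(2t)\sim a_2H_2(t)\sim a_3H_3(2t)$. Hence

$$H_2(t+t')=H_2(t)+H_2(t')+o(|H_2(t)|+|H_2(t')|).$$

It follows that $H_2(-t)\sim-H_2(t)$ and that $H_2(Nt)\sim NH_2(t)$ for each positive integer $N$. Being monotone, $H_2$ is regularly varying with index 1. Take $\ell(t)=H_2(t)/t$. □

REMARK. For $\ell=1$, formulas (3.1) and (3.7) give Kim's influence curve, with his $C_1=\xi+\lambda(a_1-a_3)$ and $C_2=\lambda a_2$. If the density is asymptotic to $1/\log(1/|x-x_i|)$ at each $x_i$, then $\tilde X_\alpha$ is still asymptotically linear, although the median is not $\sqrt n$-consistent. For the exponential distribution and $\alpha=1/4$, we have $p_1=0$ and $\Gamma(v,w)=\max\{0,1-(1-v)^2/(1-w)\}$. This has a kink at $(1/2,3/4)$, so asymptotic linearity fails.

**4. Edgeworth expansions.** For real $s>0$, consider the following condition.

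**(B$_s$)** Condition (A) holds, and there are polynomials $\pi_i$ with $\pi_i(0)=0$ and $f_i=\pi_i'(0)>0$ such that

$$F(x_i+t)=p_i+\pi_i(t)+O(|t|^{1+s})\quad\text{as }t\to0,\qquad i=1,2,3.$$

The condition concerns three points only, and it permits $F$ to be purely discrete. Corollary 3.2 applies and defines $\sigma$. Let

$$G_n(x)=P\{\sqrt n(\tilde X_\alpha-T)\le\sigma x\},$$

and let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

PROPOSITION 4.1. *Under* (B$_s$) *we have $\sigma>0$, and there are polynomials $P_r(x;\theta,\rho)$, for integers $1\le r<s$, such that*

$$\sup_x\Big|G_n(x)-\Phi(x)-\varphi(x)\sum_{1\le r<s}n^{-r/2}P_r(x;\theta,\rho)\Big|=O(n^{-s/2}).\tag{4.1}$$

*The polynomial $P_r$ is even in $x$ for odd $r$ and odd in $x$ for even $r$. It is determined by the $x_i$, $p_i$, $\pi_i$ and finitely many moments of $F$ over $(x_1,x_2)$ and $(x_2,x_3)$.*

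PROOF. Translate so that $T=0$. Put $\Lambda=(\log n)^2$, and call a quantity negligible if it is $O(n^{-K})$ for every $K$. From $F(Q(u)-)\le u\le F(Q(u))$ and (B$_s$),

$$Q(p_i+y)=x_i+\pi_i^*(y)+O(|y|^{1+s}),\tag{4.2}$$

where $\pi_i^*$ is a Taylor polynomial of the local inverse of $\pi_i$.

(i) An exact formula. Let $\iota=0$ if $X_{(J+1)}+X_{(J+h)}>2\tilde X$, and let $\iota=1$ otherwise. By (2.1), for $0<j<k$,

$$\begin{aligned}\{J=j,\ \iota=0\}&=\{U_{(j)}\le F(2\tilde X-X_{(j+h)})<U_{(j+1)}\},\\ \{J=j,\ \iota=1\}&=\{U_{(j+h)}\le F(2\tilde X-X_{(j+1)})<U_{(j+h+1)}\}.\end{aligned}\tag{4.3}$$

Put $v=U_{(m)}$ and $v'=U_{(m+1)}$, so that $\tilde X=(1-\theta)Q(v)+\theta Q(v')$. Further, put

$$\begin{aligned}b=w=U_{(j+h)},\quad u&=F(2\tilde X-Q(w))&&\text{if }\iota=0,\\ b=u=U_{(j+1)},\quad w&=F(2\tilde X-Q(u))&&\text{if }\iota=1.\end{aligned}$$

Rescale by writing

$$j=np_1+\sqrt n\,l,\qquad (u,v,w)=p+\varepsilon y,\qquad v'=v+\varepsilon^2z.$$

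The free variables are $\omega=(l,y_2,y_3,z)$ if $\iota=0$ and $\omega=(l,y_2,y_1,z)$ if $\iota=1$, with $z>0$. We call the remaining coordinate of $y$ the dependent one. Let $\Omega_n$ be the event that all coordinates of $\omega$, evaluated at $j=J$, are at most $\Lambda$ in absolute value.

The complement of $\Omega_n$ has negligible probability. Indeed, $P(z>\Lambda)=(1-\Lambda/n)^n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_j|U_{(j)}-j/n|\le\varepsilon\log n$ except with probability at most $2e^{-2\Lambda}$. On that event, (4.2) shows that $X_{(j)}+X_{(j+h)}-2\tilde X$ has sign $\pm$ at $j=[np_1\pm C\sqrt n\log n]$ when $C$ is large. Thus $l$ and $y$ are $O(\log n)$.

Given $v$, $v'$ and $b$, each event in (4.3) prescribes how many of the other $n-3$ uniform variables fall in $(0,u)$, $(u,v)$, $(v',w)$ and $(w,1)$. These numbers are

$$N_1=j,\quad N_2=m-1-\iota-j,\quad N_3=j+h-m-2+\iota,\quad N_4=k-j.$$

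Let $\tau=t\sqrt n/h=\varepsilon t/(\beta+\rho\varepsilon^2)$ and

$$A_1=u,\quad A_2=\int_u^ve^{\mathrm i\tau Q},\quad A_3=\int_{v'}^we^{\mathrm i\tau Q},\quad A_4=1-w.$$

For large $n$, the multinomial formula gives

$$E[e^{\mathrm it\sqrt n\tilde X_\alpha};\Omega_n]=\sum_{\iota,j}\int n!\prod_{i=1}^4\frac{A_i^{N_i}}{N_i!}\;e^{\mathrm i\tau\{Q(v)+Q(v')+Q(b)\}}\,dv\,dv'\,db,\tag{4.4}$$

where the sum and the integral run over the range that defines $\Omega_n$.

(ii) Expansion of the integrand. Let $t$ range over the union of $[-\Lambda,\Lambda]$ and the complex disk $|t|\le1$. Call a quantity $g$ regular, with leading term $g_0$, if

$$g=\sum_{0\le r<s}\varepsilon^rg_r+O\big(\varepsilon^s(1+|\omega|+|t|)^C\big)$$

uniformly in these ranges, where the $g_r$ are real polynomials in $\omega$, $\mathrm it$, $\theta$ and $\rho$. Sums and products of regular quantities are regular. Any positive power of $\varepsilon$ times any power of $\Lambda$ tends to zero. Hence, by Taylor's formula, $e^{g-g_0}$ is regular, and so is $H(\varepsilon g)$ for every $H$ that is real analytic at $0$.

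By (4.2) and (B$_s$), the dependent coordinate of $y$ is regular. Its leading term is the solution of (3.5), with the coefficients (3.7). In leading terms below, the dependent coordinate stands for this solution. Integrating powers of (4.2) shows that, for each $r\ge1$,

$$\varepsilon^{-1}\Big(\int_u^vQ^r-\int_{p_1}^{p_2}Q^r\Big)\quad\text{and}\quad\varepsilon^{-1}\Big(\int_{v'}^wQ^r-\int_{p_2}^{p_3}Q^r\Big)$$

are regular. For $r=1$ their leading terms add up to $x_3y_3-x_1y_1$.

Put $\kappa=t/\beta$ and

$$q=(p_1,\ p_2-p_1,\ p_3-p_2,\ 1-p_3),\qquad \mu=\Big(0,\int_{p_1}^{p_2}Q,\int_{p_2}^{p_3}Q,\ 0\Big),$$

$$d=(y_1-l,\ y_2-y_1+l,\ y_3-y_2-l,\ l-y_3).$$

Expand $e^{\mathrm i\tau Q}$ in powers of $\tau$, using that $Q$ is bounded on $[u,w]$ and that $\mu_2+\mu_3=\beta T=0$. The following quantities are then regular:

- $n/N_i$, with leading term $1/q_i$;
- $\delta_i=\sqrt n(A_i-N_i/n)$, with leading term $d_i+\mathrm i\kappa\mu_i$;
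- $n(\sum A_i-1)$, with leading term $-z+\mathrm i\kappa(x_3y_3-x_1y_1)-\frac12\kappa^2\int_{p_1}^{p_3}Q^2$.

Let $\Theta(\zeta)=\{\zeta-\log(1+\zeta)\}/\zeta^2$, so that $\Theta(0)=1/2$. Since $\sum N_i=n-3$, the integrand of (4.4) is exactly

$$n^3\,\frac{n!}{n^ne^{-n}}\prod_{i=1}^4\frac{N_i^{N_i}e^{-N_i}}{N_i!}\;e^{\Psi_n},$$

where

$$\Psi_n=n\Big(\sum_iA_i-1\Big)-\sum_i\frac{n\delta_i^2}{N_i}\,\Theta\Big(\frac{\varepsilon n\delta_i}{N_i}\Big)+\mathrm i\tau\{Q(v)+Q(v')+Q(b)\}.\tag{4.5}$$

Thus $\Psi_n$ is regular, with leading term

$$\Psi=-z+\mathrm i\kappa(x_3y_3-x_1y_1)-\frac{\kappa^2}2\int_{p_1}^{p_3}Q^2-\sum_i\frac{(d_i+\mathrm i\kappa\mu_i)^2}{2q_i}.\tag{4.6}$$

The rescaling of $(v,v',b)$ has Jacobian $\varepsilon^4$. By Stirling's series, the integrand in the rescaled variables is

$$\varepsilon c_0e^{\Psi}\Big\{1+\sum_{1\le r<s}\varepsilon^rg_r+O\big(\varepsilon^s(1+|\omega|+|t|)^C\big)\Big\},\tag{4.7}$$

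where $c_0=(2\pi)^{-3/2}(q_1q_2q_3q_4)^{-1/2}$ and the polynomials $g_r$ may depend on $\iota$. The formal series for $\Psi_n$ and for the Stirling correction involve $\varepsilon,l,y,t$ only through $\varepsilon l$, $\varepsilon y$, $\varepsilon t$ and $\varepsilon^2$. Therefore $g_r$ is multiplied by $(-1)^r$ when $(l,y,t)$ changes sign, while $\Psi$ is unchanged.

(iii) Integration. If $d=0$, then $y=(l,0,l)$, and (3.5) forces $l=0$. So $\sum d_i^2/q_i$ is positive definite in $l$ and the two free coordinates of $y$. Also $\int_{p_1}^{p_3}Q^2>\sum\mu_i^2/q_i$ by the Cauchy–Schwarz inequality, since $Q$ is not constant on $(p_1,p_2)$. Hence

$$|e^\Psi|\le C\exp\{-c(z+l^2+|y|^2+|t|^2)\}.\tag{4.8}$$

The variable $l$ runs over a lattice of span $\varepsilon$, so the remainder in (4.7) contributes $O(\varepsilon^se^{-c|t|^2})$ to (4.4).

In the other terms, (4.8) lets us remove the restriction to $\Omega_n$ with negligible error. We may also replace $\varepsilon\sum_l$ by $\int dl$. By the Euler–Maclaurin formula, the error is at most a constant times $\varepsilon^K$ times the $L^1$ norm of the $K$th derivative in $l$, for every $K$, and so it is negligible.

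What remains are Gaussian and exponential integrals of polynomials. The two values of $\iota$ correspond to two linear parametrizations of the same space of $(l,y)$, so they produce the same Gaussian factor in $t$. Letting $n\to\infty$ with $t$ fixed and using Corollary 3.2 identifies the main term as $e^{-\sigma^2t^2/2}$. In particular $\sigma>0$, by (4.8). Up to a uniformly negligible error, we obtain

$$E[e^{\mathrm it\sqrt n\tilde X_\alpha}\mid\Omega_n]=e^{-\sigma^2t^2/2}\Big\{1+\sum_{1\le r<s}\varepsilon^r\hat P_r(\mathrm it)\Big\}+O(\varepsilon^se^{-c|t|^2}).\tag{4.9}$$

Here $\hat P_r$ is a real polynomial with the parity of $r$, whose coefficients are polynomials in $\theta$ and $\rho$. Taking $t=0$ shows that $\sum\varepsilon^r\hat P_r(0)=O(\varepsilon^s)$, so we may delete the constant terms of the $\hat P_r$.

(iv) Large frequencies. Let $t$ be real with $\Lambda\le|t|\le n^{s/2}$. Given $J,\iota,v,v',b$, the $N_2$ points in $(u,v)$ form a uniform sample independent of the other points. On $\Omega_n$, the conditional characteristic function is therefore bounded in modulus by $\exp\{-N_2(v-u-|A_2|)\}$.

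Let $I_\delta=(\xi-2\delta,\xi-\delta]$. If $\delta$ is small and $\delta/(\varepsilon\Lambda)$ is large, then $u<F(\xi-2\delta)$ and $F(\xi-\delta)<v$. Hence

$$v-u-|A_2|=\min_a\int_u^v\{1-\cos(\tau Q-a)\}\ge\min_a\int_{I_\delta}\{1-\cos(\tau x-a)\}\,dF(x).\tag{4.10}$$

By (B$_s$), there is a constant $C'$ such that every subinterval of $I_\delta$ of length at least $C'\delta^{1+s}$ has $F$-measure at least $f_2/2$ times its length.

Suppose first that $|\tau|\ge\tau_0$, a large constant, and take $\delta=(C'|\tau|)^{-1/(1+s)}$. This choice is admissible because $\delta\ge c\varepsilon n^{1/(1+s)}$. Since $\delta|\tau|$ is large, a fixed fraction of $I_\delta$ is covered by disjoint subintervals of length $\pi/|\tau|$ on which the cosine is nonpositive. So (4.10) is at least $c\delta$.

If $|\tau|<\tau_0$, fix a small $\delta<1/\tau_0$. Both halves of $I_\delta$ have positive measure. Let $X'$ and $X''$ be independent, with the law $F$ conditioned on $I_\delta$. Then (4.10) is at least $cE\{1-\cos\tau(X'-X'')\}$, which is at least a positive multiple of $\tau^2$.

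In both cases the characteristic function is at most $\exp\{-c\min(t^2,\sqrt n)\}$ in modulus, which is negligible. [Polynomial bounds of this kind are used in place of Cramér's condition by Angst and Poly (2017).]

(v) Inversion. Let $\chi_n(t)$ be the left side of (4.9) minus the displayed expansion. This function is entire, vanishes at $0$, and is $O(\varepsilon^s)$ on the unit disk. By the Schwarz lemma it is $O(\varepsilon^s|t|)$ there. Together with (4.9) and part (iv), this gives

$$\int_{|t|\le n^{s/2}}|\chi_n(t)/t|\,dt=O(\varepsilon^s).$$

Esseen's smoothing inequality [Feller (1971), Section XVI.3] bounds the uniform distance between the conditional distribution function and its expansion by a constant times the sum of this integral and $n^{-s/2}$. It applies because the expansion has a uniformly bounded derivative. Conditioning on $\Omega_n$ changes $G_n$ negligibly. Finally, for $\nu\ge1$, $(\mathrm it)^\nu e^{-t^2/2}$ is the Fourier–Stieltjes transform of $-\varphi$ times the Hermite polynomial of degree $\nu-1$. This proves (4.1) and the assertions about $P_r$. □

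COROLLARY 4.2. *Under* (B$_s$),

$$\sup_x|G_n(x)-\Phi(x)|=O(n^{-\min(s,1)/2}).$$

*If $F$ is continuous and symmetric and satisfies* (B$_2$), *the left side is $O(n^{-1})$.*

PROOF. The first statement is immediate. In the second case $\tilde X_\alpha-T$ has a symmetric law, so $G_n(x)+G_n((-x)-)=1$. Since $P_1$ is even, (4.1) gives $2\varepsilon\varphi P_1=O(\varepsilon^2)$ uniformly. □

REMARK. The normal and $t$ mixtures tabulated by Kim (1992) satisfy (B$_s$) for every $s$, so they admit expansions of all orders.

**5. Lower bound for the remainder.** The order in (4.1) cannot be improved, even if the polynomials are chosen freely for each $n$.

PROPOSITION 5.1. *Let $s>0$, $\lambda=\Phi^{-1}(1-\alpha/2)$ and*

$$F(x)=\Phi\big(x+(x-\lambda)_+^{1+s}\big).$$

*Then $F$ has a positive, absolutely continuous density and satisfies* (B$_s$). *For every fixed $\nu$,*

$$\liminf_{n\to\infty}\ n^{s/2}\inf_{\deg P\le\nu}\ \sup_x|G_n(x)-\Phi(x)-\varphi(x)P(x)|>0.\tag{5.1}$$

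PROOF. The assertions about $F$ follow directly from its definition. The laws $F$ and $\Phi$ agree on $(-\infty,\lambda]$ and satisfy (B$_s$) with the same $\pi_i$. They therefore share $T=0$, $\sigma$, $\Psi$ and the polynomials in (4.7), and $a_1=a_3=1/2$. Let $G_n^0$ be the function $G_n$ for the law $\Phi$. By (4.1), the functions $\Delta_n=\varepsilon^{-s}(G_n-G_n^0)$ are uniformly bounded.

Put $\gamma(y)=\varphi(\lambda)^{-s}y_+^{1+s}$. We compare the integrands of (4.4) for the two laws at the same $\omega$ and $t$, both in bounded sets. Passing from $\Phi$ to $F$ increases the dependent coordinate by $\varepsilon^s\{\gamma(y_3)+o(1)\}$, for either value of $\iota$. Within the range of integration, $Q$ itself changes by $O(\varepsilon^{1+s})$, and only on an interval of length $O(\varepsilon)$. This second effect changes $\Psi_n$ by $O(\varepsilon^{1+s})$.

Regard $y_1$ and $y_3$ as independent variables in (4.5), for the law $\Phi$. The derivatives of $\Psi_n$ in these variables converge locally uniformly to those of $\Psi$. Since (4.7) and (4.8) provide domination,

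$$\int e^{\mathrm it\sigma x}\,d\Delta_n(x)\to c_0\int\gamma(y_3)\,(\partial_{y_1}+\partial_{y_3})e^\Psi\,dl\,dy_2\,dy_3\,dz,\tag{5.2}$$

boundedly for $t$ in compact sets. The integrand is evaluated on the plane $y_1+y_3=2a_2y_2$, where $dy_1\,dy_2=dy_2\,dy_3$.

The vector $d$ is unchanged by a common shift of $l$, $y_1$ and $y_3$. Hence

$$(\partial_l+\partial_{y_1}+\partial_{y_3})\Psi=2\mathrm i\kappa\lambda.$$

The derivative in $l$ integrates to zero, so the limit in (5.2) equals $2\mathrm i\kappa\lambda c_0\int\gamma(y_3)e^\Psi$.

At $t=0$, $2c_0e^\Psi$ is a probability density. Under it, $Z=(y_1-l,y_2,y_3-l)$ has the law of a Brownian bridge at $p_1,p_2,p_3$, and $y_3=a_2Z_2+(Z_3-Z_1)/2$. By (4.6), the limit is $\mathrm i\kappa\lambda E[\gamma(y_3)e^{\mathrm it\sigma W}]$, where $W$ is standard normal and

$$\beta\sigma W=2\lambda a_2Z_2+(2\mu_3/\beta)(2Z_2-Z_1-Z_3)+W',$$

with $W'$ a centered normal variable independent of $Z$. This limit is the Fourier–Stieltjes transform, at $t\sigma$, of

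$$\Delta(x)=-\frac{\lambda}{\beta\sigma}\,\varphi(x)\,E[\gamma(y_3)\mid W=x].$$

The covariances of the bridge give $\beta\sigma\operatorname{Cov}(y_3,W)=a_2(\lambda a_2/2+\mu_3)>0$. Thus $\Delta/\varphi$ tends to zero at $-\infty$ without vanishing identically, and so it is not a polynomial.

Suppose that (5.1) fails. Apply Proposition 4.1 to $\Phi$ with $s+1$ in place of $s$. Along a subsequence, $\Delta_n$ is then at uniform distance $o(1)$ from a fixed finite-dimensional space of functions $\varphi P$. By boundedness, a further subsequence converges uniformly to one such function. Integrate against test functions with smooth, compactly supported Fourier transforms. By (5.2) we get $\Delta=\varphi P$, a contradiction. □

REMARK. Since $s$ may be arbitrarily small, the hypotheses of Kim's proposition alone imply no power rate of normal approximation. The case $s=1$ shows that the rate $n^{-1/2}$ is optimal under (B$_1$).

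**6. The multivariate estimator.** Now let the observations lie in $\mathbb R^d$, $d\ge2$. Let $S(z_1,\dots,z_{d-1},\eta,x)$ be the volume of the simplex with the listed vertices. Put

$$D(\eta,x)=ES(X_1,\dots,X_{d-1},\eta,x),$$

and let $D_n(\eta,x)$ be the corresponding $U$-statistic. Given a center $\tilde X$, let $\tilde X_\alpha$ be the average of the $h$ observations with the smallest values of $D_n(\tilde X,X_j)$, ties being broken in any way.

A simplex with a repeated vertex has volume zero, so these values are proportional to the distances (6.2) of Kim (1992). His estimator results when $\tilde X$ is the median of Oja (1983). Related limit theorems are due to Arcones (1995) for Euclidean distance and to Zuo (2006) for projection depth, where similar boundary integrals occur.

PROPOSITION 6.1. *Let $X_1$ have a density $f$ and a finite second moment. Suppose that*

$$\tilde X=\xi+n^{-1}\sum_j\psi_0(X_j)+o_P(\varepsilon),$$

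*with $\psi_0$ centered and square integrable. Let $K=\{x:D(\xi,x)\le\lambda\}$ have probability $\beta$, and suppose that $f$ is continuous near $\partial K$ and not identically zero on it. Define*

$$\mu(dx)=f(x)\,|\nabla_xD(\xi,x)|^{-1}\,\mathcal H(dx),$$

*where $\mathcal H$ is surface measure on $\partial K$, and let $\bar x$ be the barycenter of $\mu$. Then $\tilde X_\alpha$ is asymptotically linear about $T=\beta^{-1}E[X_11_K(X_1)]$, and hence asymptotically normal, with*

$$\beta\psi(z)=(z-\bar x)1_K(z)-\beta(T-\bar x)-\int(x-\bar x)\,g(x,z)\,\mu(dx),$$

*where*

$$g(x,z)=(d-1)\{ES(z,X_2,\dots,X_{d-1},\xi,x)-D(\xi,x)\}+\nabla_\eta D(\xi,x)\cdot\psi_0(z).$$

PROOF. The volume $S$ is the absolute value of a polynomial that is affine in each vertex. For $x\ne\eta$ this polynomial is almost surely nonzero. Thus $D(\xi,\xi+\cdot)$ is a norm, and $D$ is continuously differentiable on $\{x\ne\eta\}$ by dominated convergence. Let $A=\{x:|D(\xi,x)-\lambda|\le\delta\}$, with $0<\delta<\lambda$ so small that $f$ is continuous on $A$.

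We use the central limit theorem for $U$-processes, which holds for every measurable VC-subgraph class of kernels with a square integrable envelope [Arcones and Giné (1993)]. For bounded $(\eta,x)$, our kernels are absolute values of members of a finite-dimensional space, so they form such a class, with envelope $C\prod(1+|z_j|)$. They are also Lipschitz in $(\eta,x)$ in $L^2$. Hence $\sqrt n(D_n-D)$ converges in law, uniformly on compact sets, to a continuous process. It follows that

$$W_n(x)=\sqrt n\{D_n(\tilde X,x)-D(\xi,x)\}$$

is tight in $C(A)$ and that, uniformly on $A$,

$$W_n(x)=\sqrt n(D_n-D)(\xi,x)+\nabla_\eta D(\xi,x)\cdot\sqrt n(\tilde X-\xi)+o_P(1).\tag{6.1}$$

For $u\in C(A)$ put

$$K_n(u)=(K\setminus A)\cup\{x\in A:D(\xi,x)\le\lambda+\varepsilon u(x)\}.$$

For a continuous function $b\ge0$,

$$\varepsilon\sum_jb(X_j)\,(1_{K_n(u)}-1_K)(X_j)=\int bu\,d\mu+o_P(1).\tag{6.2}$$

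Indeed, polar coordinates about $\xi$ show that the mean of the left side tends to the integral, and its variance is $O(\varepsilon)$. Both sides are monotone in $u$. Bracketing by $u_i\pm\eta'$, where the $u_i$ form a finite $\eta'$-net, makes (6.2) uniform over compact subsets of $C(A)$. It therefore holds for tight random sequences $u$.

For bounded $r$, with probability tending to one, the convex set $\{x:D_n(\tilde X,x)\le\lambda+\varepsilon r\}$ contains the inner boundary of $A$ and misses the outer one. It then equals $K_n(r-W_n)$. Let $\lambda+\varepsilon r_n$ be the $h$th smallest of the $D_n(\tilde X,X_j)$. Since $\mu(\partial K)>0$, formula (6.2) with $b=1$ shows that $r_n=O_P(1)$.

With probability tending to one, the retained observations lie in $K_n(r_n-W_n)$ and include all those in $K_n(r_n-\eta'-W_n)$, for any fixed $\eta'>0$. Letting $\eta'\downarrow0$ in (6.2), we obtain

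$$\varepsilon\sum_{\text{retained}}b(X_j)=\varepsilon\sum_jb(X_j)1_K(X_j)+\int b\,(r_n-W_n)\,d\mu+o_P(1).$$

By linearity this holds for every continuous $b$. Take for $b$ the coordinates of $x-\bar x$, which eliminates $r_n$. Substituting (6.1) and applying Hoeffding's projection to the $U$-statistic $\int(x-\bar x)D_n(\xi,x)\,\mu(dx)$ gives the stated $\psi$. □

REMARK. For regularity conditions under which Oja's median satisfies the hypothesis on $\tilde X$, see Arcones, Chen and Giné (1994).
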